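\documentclass[prl,onecolumn]{revtex4}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Prob}{{\mathbb P}}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{Lossy compression of a Markov source can require gates\\
with polynomially many inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Consider lossy compressors in which each reconstructed letter is produced by
a gate reading $K$ compressed bits. For memoryless sources on finite
alphabets they approach Shannon's bound exponentially fast in $K$. We prove
that one step of memory can destroy this property. The source consists of
overlapping pairs of independent uniform symbols. We construct a fixed
distortion measure, with values $0$ and $1$, such that at the smallest rate
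where Shannon's distortion vanishes, the best distortion attainable with
$K$-input gates lies between two negative powers of $K$. The lower bound uses
no complexity assumption. It holds for every graph, truth table, encoder and
block length, even if the gates choose their inputs adaptively.
\end{abstract}

\maketitle

\emph{Introduction.} Sparse networks of gates connect data compression with
the physics of constraint satisfaction. They also give random access to the
data, since one letter can be recovered from a few stored bits. Ciliberti,
M\'ezard and Zecchina~\cite{cmz} studied such networks for independent
unbiased bits. Using the cavity method, they found that parity checks with $K$
inputs approach Shannon's bound exponentially fast in $K$, and that random
truth tables do almost as well. They presented the uncorrelated case as a
first step, and listed correlated sources among the open problems. We ask
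whether exponential convergence survives correlations, if one is free to
design the gates and the graph for the source. In general it does not.

The setting is as follows. An encoder maps source letters $X_1,\dots,X_M$ to a
string $Y$ of $N$ bits. Gate $a$ reads at most $K$ bits of $Y$ and outputs a
letter $X^*_a$ of a finite alphabet ${\cal B}$. The position of each bit it
reads may depend on the bits already read, so a gate is a decision tree of
depth $K$. The rate is $N/M$ and the distortion is
$\E\sum_a d(X_a,X^*_a)/M$, where $d$ takes values in $[0,1]$. Let $D_K(R)$ be
the infimum of the distortion over all $M$ and all such codes of rate at most
$R$. The encoder may be random and may take unlimited time. Shannon's
rate-distortion function $R(D)$ is the limit, per letter, of the least mutual
information between source and reconstruction at distortion $D$~\cite{berger}.
We write $D(R)$ for its inverse. Logarithms are in base two, and $h$ is the
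binary entropy.

For parity checks and unbiased bits, rigorous upper bounds on the distortion
were given in~\cite{mw}, and lower bounds in~\cite{dwr,ku}. General gates have
been studied under the name of locally decodable source
coding~\cite{makhdoumi}. For lossless coding of a non-dyadic memoryless source
within $\epsilon$ of its entropy, $K=\Omega(\log(1/\epsilon))$ is
necessary~\cite{mcw}. For lossless coding of a Markov source, $K$ polynomial
in $1/\epsilon$ is sufficient~\cite{tsw}. Walks on a fixed graph can even be
stored in nearly optimal space and read with a constant number of probes to
words of logarithmic size~\cite{vwy}. Polynomial lower bounds are known for
sources obtained by counting arguments (see~\cite{vwy}), and for structured
tasks such as storing a permutation with its inverse~\cite{golynski}. We know
of no earlier polynomial lower bound for a fixed finite-state source with a
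single-letter distortion measure.

Our source is a shift register. Let $U_0,U_1,\dots$ be independent and uniform
on $\{0,1\}^k$, and put
\begin{equation}
  X_a=(U_{a-1},U_a)\ .
  \label{eq:source}
\end{equation}
This is a Markov chain in which letters at distance two are independent. Its
lossless compression is trivial: store the $U_a$ and take $K=2k$.

\begin{theorem}\label{th:main}
There are an integer $k$, a finite alphabet ${\cal B}$, a distortion measure
$d$ with values in $\{0,1\}$ and a constant $C$ with the following properties.
Every letter of the source (\ref{eq:source}) has a reconstruction at
distortion zero, so that $R_0=R(0)$ is finite. For all sufficiently large $K$,
\[
  D_K(R_0+K^{-C})\ \ge\ K^{-C}\ ,\qquad D_K(R_0)\ \le\ C\,K^{-1/4}\ .
\]
\end{theorem}

Thus rate $R_0+\epsilon$ and distortion $\epsilon$ require
$K=\epsilon^{-\Theta(1)}$. For example, if $\epsilon=M^{-\delta}$ with
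$\delta>0$ fixed, some gate must read a positive power of $M$ bits. Neither
the source nor $d$ depends on $K$ or $\epsilon$. The measure $d$ is built for
the purpose, and the theorem concerns the zero-distortion end of its curve.
Compression at that point is still lossy: a reconstruction letter only names a
set containing the source letter, as in K\"orner's problem~\cite{korner}.

No choice of $d$ could have this effect without memory.

\begin{proposition}\label{pr:iid}
For every memoryless source and distortion measure on finite alphabets, and
every $R>0$, there is $c>0$ such that $D_K(R)\le D(R)+e^{-cK}$ for all large
$K$. Random truth tables on a random graph attain this bound.
\end{proposition}

The proposition is an application of the second moment method, as
in~\cite{mw}. We include it to make the comparison complete.

\medskip
\emph{The general idea.} At the Shannon limit, a code expresses the law of the
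source as a mixture of laws attached to the possible reconstructions. We
design $d$ so that such a mixture exists, but only if it carries out a
computation.

Each configuration of a small machine is represented by a product of random
signs in the source. The source has a slight bias in the products that
represent initial configurations. A reconstruction can supply a bias in one
configuration only by creating an opposite bias in the next. That bias must be
cancelled in turn, and so on until the machine accepts. Along the way the
machine announces the value of a function $f$ on $m$ source bits, and checks
it. A nearly optimal code must therefore display these announcements with
frequency $m^{-O(1)}$, and almost never display a wrong one. But its stored
bits are nearly uniform, and gates with few inputs cannot turn uniform bits
into a random string together with its value under $f$.

The main difficulty is to show that the mixture exists. Since the source is
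fixed, machines start everywhere, and a long computation has to cross many
short ones. We handle all crossings exactly by a polymer expansion.

Placing a computation in a translation-invariant chain is in the spirit
of~\cite{gi}. The use of sampling lower bounds to prove storage lower bounds
is due to Viola~\cite{violadist}.

\medskip
\emph{Memoryless sources.} We first prove Proposition~\ref{pr:iid}. Take a
joint law $P$ of $(X,X^*)$ with distortion $D(R)$ and mutual information
$I\le R$. If $I=0$, constant gates suffice, so assume $I>0$. Let $\psi$ be the
density of $P$ with respect to the product of its marginals. Set
$N=\lfloor IM\rfloor$. Each gate reads $K$ independent uniform positions, and
the entries of its table are independent copies of $X^*$.

Fix a source word $x$ whose empirical law tends to that of $X$. Fix a joint
type with this marginal that tends to $P$ and lies within the support of $P$.
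Let $A_y$ be the event that $x$ and the reconstruction $x^*$ from $y$ have
this joint type. Then $\Prob(A_y)=2^{-IM+o(M)}$.

Let $y'$ be at relative Hamming distance $t$ from $y$. Given $x^*$, the
letters reconstructed from $y'$ are independent. Each copies $x_a^*$ with
probability $\pi=(1-t)^K$ and is drawn afresh otherwise. On $A_y\cap A_{y'}$
the two reconstructions give the same product of values of $\psi$. Markov's
inequality therefore gives, for $s>0$,
\[
 \Prob(A_{y'}|A_y)\le\prod_a\Big[\pi+(1-\pi)\,
 \frac{\E\,\psi(x_a,X^*)^s}{\psi(x_a,x_a^*)^s}\Big]\ ,
\]
where $X^*$ has its marginal law. For $s=1$ this is at most
$2^{-IM+o(M)}e^{M\pi\max\psi}$. For $s=1/2$, the inequality of arithmetic and
geometric means bounds it by $[\pi+(1-\pi)(\beta+o(1))]^M$, where
$\beta=\sum_x P_X(x)\,(\E\sqrt{\psi(x,X^*)})^2<1$. This second bound is at
most $2^{-c_1M\min(1,Kt)}$ for some $c_1>0$.

Choose $0<t_0<1/2$ with $Ih(t_0)\le c_1$. Use the first bound for $t>t_0$ and
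the second for $t\le t_0$. Since
$\max_t[Ih(t)-c_1Kt]=I\log(1+2^{-c_1K/I})$, we get
$\sum_{y'}\Prob(A_{y'}|A_y)\le 2^{Me^{-c_2K}+o(M)}$ for some $c_2>0$ and large
$K$. By the second moment inequality, some $A_y$ occurs with probability at
least $2^{-Me^{-c_2K}-o(M)}$.

Changing one gate changes the least distortion by at most $1/M$. By the
bounded differences inequality, the least distortion falls $\delta$ below its
mean with probability at most $e^{-2M\delta^2}$. Its mean is therefore at most
$D(R)+e^{-c_2K/2}+o(1)$. Averaging over $x$ completes the proof.\done

\emph{A function that gates cannot sample.} Let $m=2^w$ and
$z\in\{0,1\}^m$. Call the first $2w\lfloor\sqrt m\rfloor$ bits of $z$ its
\emph{seed}. Read the seed as a polynomial of degree less than
$\lfloor\sqrt m\rfloor$ over the field with $m^2$ elements. Identify pairs of
indices $(i,i')$ with field elements. For $i<i'$, let $A_{ii'}=A_{i'i}$ be the
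first bit of the value of the polynomial at $(i,i')$. Define
\[
  f(z)=\sum_{i<i'}A_{ii'}z_iz_{i'} \pmod 2\ .
\]
For the finitely many $w$ for which this makes no sense, put $f=0$. With
two-way access to $z$, one can compute $f$ in space $O(w)$.

The next proof finds disjoint blocks of outputs that can be flipped
independently. This step adapts Viola's treatment of local
sources~\cite{violaext}.

\begin{lemma}\label{le:sample}
Let $m$ be large and $K\le m^{1/10}$. From a string of independent uniform
bits, compute each bit of $z\in\{0,1\}^m$ by a decision tree of depth $K$, and
an answer $\alpha\in\{0,1,\bot\}$ by a tree of depth at most $\sqrt m$. If $z$
is within total variation distance $\delta$ of uniform, then
\[
 \Prob\big(\alpha=1-f(z)\big)\ \ge\
 m^{-3}\Big(\Prob(\alpha\ne\bot)-4\delta-2^{1-m^{1/5}}\Big)\ .
\]
\end{lemma}

\noindent Proof. Put $r=\lceil m^{1/8}\rceil$. For disjoint sets of indices
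$u,u'$, let $A(u,u')=\sum_{i\in u,\,i'\in u'}A_{ii'}$ modulo $2$. Call a seed
\emph{good} if any $r$ disjoint nonempty sets of size at most $8m^{1/10}$
include a pair with $A(u,u')=1$. A given family of sets involves
$O(m^{0.45})$ entries of $A$, and these are independent and uniform for a
uniform seed. The fraction of bad seeds is thus at most
$(m+1)^{8m^{1/10}r}\,2^{-r(r-1)/2}\le2^{-m^{1/5}}$.

Run the tree for $\alpha$ and then the trees for the seed. This partitions the
inputs into at most $2^{m/8}$ subcubes, on each of which $\alpha$ and the seed
are constant. Those with a bad seed have total probability at most
$\delta+2^{-m^{1/5}}$.

Suppose $z$ has entropy less than $m/2$ on a subcube. By Markov's inequality,
the values with conditional probability above $2^{-3m/4}$ then carry
conditional mass at least $1/3$. There are at most $2^{7m/8}$ such values over
all subcubes. Hence the subcubes of low entropy have total probability at most
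$3(\delta+2^{-m/8})$. It remains to show that on every other subcube with a
good seed, $f(z)$ takes each value with probability at least $m^{-3}$.

Fix such a subcube, and let $y^i$ denote $y$ with the free bit $i$ flipped.
Join $y$ to $y^i$ when $z(y)\ne z(y^i)$. This graph has maximum degree at most
$Km$. Since the input bits are independent, its mean degree is
\[
 \sum_i I(y_i;z\,|\,y_{\ne i})\ \ge\ \sum_i I(y_i;z\,|\,y_{<i})
 \ =\ H(z)\ \ge\ m/2\ .
\]
So at least a fraction $1/(4K)$ of the points have degree at least $m/4$.

Let $y$ be one of them. At least $m/8$ of its edge directions $i$ are queried
by at most $8K$ of the $m$ trees on input $y$. For each such $i$, these trees
query at most $16K^2$ positions on the inputs $y$ and $y^i$. We say that $i$
excludes those positions. By Tur\'an's bound there are at least
$(m/8)/(32K^2+1)\ge r$ directions none of which excludes another.

Flipping one of these directions $i$ flips a nonempty set $u_i$ of at most
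$8K$ outputs. The sets $u_i$ are disjoint, and flipping both $i$ and $i'$
flips exactly $u_i\cup u_{i'}$. The sum of $f(z)$ over the four resulting
inputs is $A(u_i,u_{i'})$, which equals $1$ for some pair. Both values of $f$
therefore occur within graph distance two of $y$. A ball of radius two has at
most $2(Km)^2$ points, so each value has probability at least
$1/(8K^3m^2)\ge m^{-3}$.\done

\emph{Moving words.} Consider a line of \emph{cells} $t$, grouped into
\emph{sites} $a$ of five consecutive cells. Each cell holds a read-only tape
bit $\tau_t$. A \emph{word} $v$ is a string of labels
\[
  \langle_1\ \langle_2\ c_1\cdots c_n\ \rangle_2\ \rangle_1\ ,\qquad n\ge1\ ,
\]
placed on consecutive cells. The $c_i$ come from a finite alphabet that
contains no brackets. Every label also bears a tag $0$ or $1$, the same
throughout the word. Let $\Lambda$ be the finite set of tagged labels, $v_t$
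the label of $v$ at cell $t$, and $|v|\ge5$ the length of $v$.

Words represent the configurations of a Turing machine. The $c_i$ hold its
work tape, work head and state, and its input head is at the first cell of the
word. A \emph{move} $v\to v'$ performs one step and changes the tag. The word
$v'$ occupies the same cells as $v$, or is shifted by one cell, or is longer
by one cell on the right. An accepting move $v\to\emptyset$ has no second
word. A finite automaton reading $v$, $v'$ and the tape can check whether a
move is permitted.

The machine can start at any site $a$, from a word $s_a$ that fills the site.
It runs through three phases, which use separate states. The initial state is
never revisited.
\begin{enumerate}
\item It reads the tape to the right until it finds a zero, lengthening its
word by one cell for each one that it reads. After reading $1^w0$ it is in a
\emph{question} word $q=q(a,w)$ of length $w+5$.
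\item From $q$ there are two moves, $q\to q^0$ and $q\to q^1$, on the same
cells. They announce an answer $b\in\{0,1\}$. This is the only choice the
machine ever has.
\item From $q^b$ it computes $f(z)$, where $z$ consists of the next $m=2^w$
tape bits. It accepts if $f(z)=b$. Otherwise it stops in a word from which
there is no move.
\end{enumerate}
With a large enough work alphabet, the third phase needs no further
lengthening. Started from $q^b$ on any tape, it ends after $2^{O(w)}$ moves.
The \emph{honest run} from $s_a$ is the one that announces the correct answer.
There is a constant $C_0$ such that, on every tape and for every $n$, a run
makes at most $C_0^n$ moves from words of length at most $n$.

\medskip
\emph{Arrangements.} Give each cell a sign $\sigma_t^c\in\{-1,1\}$ for each
$c\in\Lambda$. Put
\[
  \sigma^v=\prod_{t}\sigma_t^{v_t}\ ,\qquad \chi_v=2^{-|v|}\sigma^v\ ,
  \qquad \eta=(\kappa/2)^5\ ,
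\]
where the product is over the cells of $v$. The constant $\kappa$ is a small
power of $1/2$, to be fixed in Lemma~\ref{le:mixture}. Two words
\emph{collide} if they share at least three cells. We build laws for the signs
from two kinds of \emph{pieces}.

The first kind is a move $v\to v'$. Choose signs $\xi_t$ on the cells of $v$
with product $+1$, and signs $\xi'_t$ on the cells of $v'$ with product $-1$.
At cell $t$ the piece contributes the factor
\[
  1+\tfrac12\xi_t\sigma_t^{v_t}+\tfrac12\xi'_t\sigma_t^{v'_t}\ .
\]
A term is omitted if its word does not cover $t$. If $v'$ is longer than $v$,
its term at its last cell is multiplied by $\kappa$. Average the product of
these factors over the allowed $\xi,\xi'$. A monomial survives only if it uses
all or none of each word. It cannot use all of both, because they share a
cell. The average is thus $1+g$, with
\begin{equation}
  g=\chi_v-\kappa^{|v'|-|v|}\chi_{v'}\ .
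  \label{eq:move}
\end{equation}
For an accepting move, $g=\chi_v$.

The second kind is a \emph{knot}. This is a sequence of at least two words,
ordered from left to right, in which each word shares a cell with the next and
no two collide. Choose a sign $\xi_t$ on each covered cell. The factor at $t$
is $1+\xi_t\prod_{v\ni t}(\sigma_t^{v_t}/2)$. Averaging over the $\xi$ with a
prescribed product $\pm1$ gives $1+g$, with
\begin{equation}
  g=\pm\prod_v\chi_v\ .
  \label{eq:knot}
\end{equation}

An \emph{arrangement} on a finite interval of sites consists of a tape and a
collection of pieces inside the interval, with their signs $\xi,\xi'$. We
require that every move be permitted by the tape, and that words of different
pieces do not collide. The moves need not belong to actual runs.

If two words share a cell without colliding, one has an opening bracket there
and the other a closing bracket. It follows that a cell meets at most two
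pieces, and that they use disjoint sets of labels there. Also, a cell shared
by two words of a knot meets no other piece. The product of the factors at a
cell is therefore nonnegative and has mean one under uniform signs. Its
coefficient on a single sign $\sigma_t^c$ is just the coefficient in the
factor that contains this sign. We take these products as densities,
independently over cells, and let $\langle\cdot\rangle$ denote the resulting
expectation.

\begin{lemma}\label{le:flow}
For a finite set $S$ of words put $T_S=\sum_{v\in S}(2/\kappa)^{|v|}\sigma^v$.
In every arrangement whose interval contains these words,
\begin{equation}
  \langle T_S\rangle=\sum_{v\to v'}\kappa^{-|v|}
  \big({\bf 1}_S(v)-{\bf 1}_S(v')\big)\ ,
  \label{eq:flow}
\end{equation}
where the sum is over the move pieces of the arrangement.
\end{lemma}

\noindent Proof. For a move piece, $\langle\sigma^v\rangle=2^{-|v|}$ and
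$\langle\sigma^{v'}\rangle=-2^{-|v'|}\kappa^{|v'|-|v|}$. It suffices to show
that every word $u$ with $\langle\sigma^u\rangle\ne0$ belongs to a move piece.

Each label $u_t$ must be supplied by a word of the arrangement. Let $v$ supply
$u_t$ and let $\tilde v$ supply $u_{t+1}$. The brackets show that both cover
$t$ and $t+1$. If $t$ is the first cell of $u$, both start at $t$ and cover
$t+2$. Otherwise both cover $t-1$. So they collide. They have the same tag, so
they are not the two words of one move. Hence $v=\tilde v$, and $u$ is itself
a word of the arrangement. It cannot belong to a knot, because at a shared
cell of a knot every single sign has mean zero.\done

Knots are thus invisible to the sums $T_S$. Their role is to let runs cross
one another.

\begin{lemma}\label{le:mixture}
The following holds if $\kappa$ is small enough, depending only on the
machine. Fix a tape on an interval of sites, and a set ${\cal J}$ of sites
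whose honest runs stay inside the interval and accept. Then
$\prod_{a\in{\cal J}}(1+\eta\sigma^{s_a})$ is a convex combination of
densities of arrangements with that tape.
\end{lemma}

\noindent Proof. Define $\Phi(v_1,\dots,v_n)=\prod_i\kappa^{|v_i|}\chi_{v_i}$
if no $v_i$ is $\emptyset$ and no two collide, and $\Phi=0$ otherwise. Start
words at distinct sites are disjoint, so
$\prod_i\eta\sigma^{s_{a_i}}=\Phi(s_{a_1},\dots,s_{a_n})$. Write this as a
telescoping sum in each argument, along the honest run from $s_{a_i}$ to
$\emptyset$. We obtain a sum over choices of one move from each run. For each
such choice there is an inner sum of $\pm\Phi$, in which every move
contributes its first word with sign $+$ or its second word with sign $-$.

Call two moves \emph{linked} if some cell belongs to all their words. Words of
unlinked moves never collide. Indeed, the middle one of three shared cells is
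an end of neither word, and so belongs to all words of both moves. The inner
sum therefore factorizes over the connected components of the link relation.

A component with one move gives $\kappa^{|v|}g$, with $g$ as in
(\ref{eq:move}). In a larger component, each nonzero term selects words that
do not collide and whose overlap graph is connected. None of them contains
another, so from left to right each overlaps the next. They form a knot, and
the term is $g\prod_v\kappa^{|v|}$, with $g$ as in (\ref{eq:knot}).

Accordingly, let a \emph{polymer} $\gamma$ be either one move of one run, or a
connected set of at least two moves from distinct runs together with such a
selection of words. Write its term as $\lambda_\gamma g_\gamma$, where
$\lambda_\gamma$ is the power of $\kappa$. Two polymers are \emph{compatible}
if they involve different runs and no move of one is linked to a move of the
other. We have shown that
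\[
 \prod_{a\in{\cal J}}(1+\eta\sigma^{s_a})
 =\sum_\Gamma\prod_{\gamma\in\Gamma}\lambda_\gamma g_\gamma\ ,
\]
where $\Gamma$ ranges over sets of pairwise compatible polymers. For a set $P$
of polymers put
$\Xi(P)=\sum_{\Gamma\subseteq P}\prod_{\gamma\in\Gamma}(-\lambda_\gamma)$.
Substituting $g_\gamma=(1+g_\gamma)-1$ gives
\begin{equation}
 \prod_{a\in{\cal J}}(1+\eta\sigma^{s_a})
 =\sum_\Gamma\Xi(P_\Gamma)\prod_{\gamma\in\Gamma}\lambda_\gamma(1+g_\gamma)\ ,
 \label{eq:mixture}
\end{equation}
where $P_\Gamma$ consists of the polymers compatible with every member of
$\Gamma$. Each product $\prod_{\gamma\in\Gamma}(1+g_\gamma)$ is an average of
densities of arrangements. Taking means over uniform signs shows that the
coefficients of these products sum to one.

It remains to prove that $\Xi(P)>0$ for all $P$. We use the local lemma
argument of Shearer~\cite{shearer} and Scott and Sokal~\cite{ss}. The
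\emph{resources} of a move $v\to v'$ are its cells and its run, at most
$|v|+2$ in all. The resources of a polymer are those of its moves.
Incompatible polymers share a resource. Put
\[
  \mu_\gamma=\prod_{(v\to v')\in\gamma}\kappa^{|v|}2^{|v|+2}\ .
\]
Moves never shorten a word, so $\mu_\gamma\ge2^{n_\gamma}\lambda_\gamma$,
where $n_\gamma$ is the number of resources of $\gamma$.

A move with $|v|=n$ lies within $C_0^n+n+1$ cells of the start of its run.
Hence at most $C_1^n$ such moves use a given resource, where $C_1$ depends
only on the machine. Choose $\kappa$ so that
\[
  \nu=\sum_{n\ge5}2(n+1)^2\,C_1^n\,\kappa^n2^{n+2}\le1/8\ .
\]
To list the polymers using a given resource, first choose a move that uses it.
Then add the other moves successively to the left and to the right, in the
order of the knot. Each shares a cell with the previous one. The factor
$2(n+1)^2$ pays for the selected word and for the shared cells. The sum of
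$\mu_\gamma$ over these polymers is thus at most $\nu/(1-\nu)^2<1/2$.
Consequently
\[
  \prod_{\gamma'\ {\rm incompatible\ with}\ \gamma}(1-\mu_{\gamma'})
  \ \ge\ 2^{-n_\gamma}\ \ge\ \lambda_\gamma/\mu_\gamma\ .
\]

We now show by induction on $|P|$ that
$\Xi(P)\ge(1-\mu_\gamma)\,\Xi(P\setminus\gamma)>0$ for $\gamma\in P$. Let $P'$
consist of the members of $P$ compatible with $\gamma$. Then
$\Xi(P)=\Xi(P\setminus\gamma)-\lambda_\gamma\Xi(P')$. Remove the incompatible
polymers from $P\setminus\gamma$ one at a time. The induction hypothesis gives
$\Xi(P')\le(\mu_\gamma/\lambda_\gamma)\,\Xi(P\setminus\gamma)$, and the claim
follows.\done

\emph{The distortion measure.} Fix $\kappa$ as in Lemma~\ref{le:mixture}.
Describe an arrangement site by site, by recording the tape bits and the
kinds, labels and factors of the pieces in each cell. At most two pieces meet
a cell, so a finite automaton can check that a sequence of descriptions is an
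arrangement. Also, a concatenation of arrangements is an arrangement.

There is therefore a finite directed graph whose edges $\zeta$ carry
descriptions of sites, and whose closed walks from one distinguished vertex
describe exactly the arrangements. Delete the edges that lie on no such walk.
Every walk then extends to an arrangement. Name the vertices by distinct
elements of a field $F$ of size $2^\phi$, with $\phi\ge1$.

Let $\omega_a$ collect the tape bits and signs of site $a$. Each edge $\zeta$
determines a law $W_\zeta$ for $\omega_a$: the tape bits are fixed, and the
signs have the density described above. All these probabilities are dyadic.
Choose a power of two $J$ such that every $JW_\zeta(\omega)$ is an integer.

Let $p$ be the law of $\omega_a$ with density $1+\eta\sigma^{s_a}$ relative to
the uniform law. Under $p$ the tape bits are uniform and independent of the
signs. For $k$ large enough, a fixed function of $U_a$ produces three
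independent variables:
\[
 \omega_a\ \mbox{with law}\ p\ ,\qquad
 j_a\ \mbox{uniform on}\ {\mathbb Z}_J\ ,\qquad
 e_a\ \mbox{uniform on}\ F^2\ .
\]

A reconstruction letter is a quadruple $(\zeta,j,\ell,\ell')$. Here
$j\in{\mathbb Z}_J$, and $\ell,\ell'$ are lines in the plane $F^2$ whose
slopes are the initial and the final vertex of $\zeta$. Its distortion from
$X_a$ is zero if
\begin{equation}
  e_{a-1}\in\ell\ ,\qquad e_a\in\ell'\ ,\qquad
  (j_a-j)\bmod J\ <\ JW_\zeta(\omega_a)\ ,
  \label{eq:d}
\end{equation}
and one otherwise. Every source letter has a reconstruction at distortion
zero, obtained from a site with the right tape bits and no pieces.

The last condition in (\ref{eq:d}) accepts exactly $J$ values of
$V_a=(\omega_a,j_a)$. Under the uniform law on these values, $\omega_a$ has
law $W_\zeta$. The first two conditions are the only place where the memory of
the source is used. They make it costly for consecutive edges not to fit
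together.

\medskip
\emph{The Shannon limit.} We show that $R(0)$ equals
\[
  R_0=H(p)+\phi\ .
\]
Let $Z=(Z_1,\dots,Z_M)$ be any random reconstruction with zero distortion. Say
that it has a \emph{break} at $a$ if $\zeta_{a+1}$ does not begin where
$\zeta_a$ ends. Given $Z$, the point $e_a$ lies on a known line. At a break it
lies on two lines of different slopes, and is determined. Let $n_{\rm br}$ be
the expected number of breaks, and put
\[
  \Delta=M\log J-H(V_1,\dots,V_M\,|\,Z)\ \ge 0\ .
\]
The variables $V_1,\dots,V_M,e_1,\dots,e_{M-1}$ have entropy
$M(H(p)+\log J)+2\phi(M-1)$. Given $Z$, their entropy is at most
$M\log J-\Delta+\phi(M-1-n_{\rm br})$. Therefore
\begin{equation}
  I(X;Z)\ \ge\ MR_0-\phi+\Delta+\phi\,n_{\rm br}\ .
  \label{eq:converse}
\end{equation}
In particular $R(0)\ge R_0$.

For the reverse inequality, fix $w_0$. Let ${\cal J}$ consist of the sites at
which the tape begins with at most $w_0$ ones, and which are far enough from
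both ends that all such runs stay inside the block. Draw a uniform tape, and
then an arrangement from Lemma~\ref{le:mixture}. This gives a law $\pi$ on
walks $\zeta=(\zeta_1,\dots,\zeta_M)$. The mixture
$Q=\sum_\zeta\pi(\zeta)\prod_aW_{\zeta_a}$ has density
$\prod_{a\in{\cal J}}(1+\eta\sigma^{s_a})$. Each omitted factor is at most
two, so the relative entropy of $p^{\otimes M}$ with respect to $Q$ is at most
$\E(M-|{\cal J}|)\le2^{-w_0}M+o(M)$.

Given the source, draw $\zeta$ with probability
$\pi(\zeta)\prod_aW_{\zeta_a}(\omega_a)/Q(\omega)$. Draw each offset $j$
uniformly among the values allowed by (\ref{eq:d}), and take the lines of the
required slopes through $e_0,\dots,e_M$. The resulting $Z$ has zero distortion
and conditional probability $\pi(\zeta)J^{-M}/Q(\omega)$. Compare it with the
reference law $\pi(\zeta)J^{-M}2^{-\phi(M+1)}$, under which offsets and
intercepts are uniform. This gives
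\[
 I(X;Z)\le-\E\log Q(\omega)+\phi(M+1)\le M(R_0+2^{-w_0})+o(M)\ .
\]
Letting $M$ and then $w_0$ tend to infinity proves $R(0)=R_0$.

The upper bound in Theorem~\ref{th:main} follows by ordinary block coding. Let
$I_B$ be the least mutual information at zero distortion for $B$ letters.
Blocks separated by one letter are independent. Hence $nI_B\le I_{n(B+1)}$ for
all $n$, and $I_B\le(B+1)R_0$.

Encode $n=B^3$ such blocks with a random codebook of $2^N$ words, where
$N=\lceil nI_B+2n\rceil$, and ignore the separating letters. By the usual
random coding bound~\cite{berger}, the probability that no codeword has zero
distortion is at most $\exp(-2^n)$ plus the probability that the information
density exceeds $nI_B+n$. The information density of one block has variance
$O(B^2)$, so the total is $O(1/B)$. We obtain distortion $O(1/B)$ and rate
$R_0+O(1/B)$, with $K=N=O(B^4)$. Leaving a further fraction $O(1/B)$ of the
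letters unencoded brings the rate down to $R_0$. Thus
$D_K(R_0)=O(K^{-1/4})$.

\medskip
\emph{The lower bound.} Let $K$ be large, let $m=2^w$ be the least power of
two with $m\ge K^{10}$, and put $\epsilon=K^{-C}$. Suppose that a code with
$K$-input gates has rate at most $R_0+\epsilon$ and distortion at most
$\epsilon$. By repeating it on consecutive blocks, we may take $M$ as large as
we wish. Call a quantity \emph{negligible} if it is at most
$m^{O(1)}\epsilon^{1/6}$, with an implied constant that does not depend on
$C$. We derive a contradiction in three steps.

\smallskip
Step 1: the code nearly has the laws of arrangements. Obtain $Z$ from $X^*$ by
replacing each letter at distortion one with a letter at distortion zero. Then
$I(X;Z)\le H(Z)\le H(Y)+M(h(\epsilon)+\epsilon\log|{\cal B}|)$. Combining this
with (\ref{eq:converse}) and $N\le(R_0+\epsilon)M$ gives
\begin{equation}
  \Delta+n_{\rm br}+\big(N-H(Y)\big)\ \le\ \epsilon^{2/3}M\ .
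  \label{eq:budget}
\end{equation}
All three terms are nonnegative.

For a site $a$, let $q=q(a,w)$, and let $z$ be the $m$ tape bits that the
machine reads after $q$. Take a window of $L=m^{O(1)}$ sites, in a fixed
position relative to $a$. Choose it to contain $z$, the words leading from
$s_a$ to $q$, and every word that can follow $q$ on any tape. From now on $a$
is uniform among the sites whose window lies in the block, and probabilities
include this choice.

Let $V_{\rm win}$ denote the variables $V$ in a window. The deficit
$L\log J-H(V_{\rm win}|Z)$ is the mean relative entropy of the law of
$V_{\rm win}$ given $Z$, with respect to the uniform law on the accepted
values. Over disjoint windows, these deficits sum to at most $\Delta$. The
mean deficit of a window is therefore at most $2L\epsilon^{2/3}$.

By Pinsker's inequality, the law of $\omega$ in the window given $Z$ is, on
average, at negligible total variation distance from the product of the laws
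$W_\zeta$. The probability that the window contains a break or a replaced
letter is also negligible.

\smallskip
Step 2: the reconstruction announces values of $f$. Look at the edges $\zeta$
of $Z$ on the $O(w)$ sites that meet $q$. Set $\alpha=b$ if they display the
move $q\to q^b$ for exactly one $b$, and $\alpha=\bot$ otherwise. A window
without breaks extends to an arrangement. In that arrangement at most one of
the two moves is present, since they would collide. We apply
Lemma~\ref{le:flow} to two sets of words that depend on the tape.

If the tape at $a$ begins with $1^w0$, let $S_1$ consist of the words of the
run from $s_a$ to $q$, both included. Otherwise let $S_1$ be empty. The only
permitted moves that leave $S_1$ are $q\to q^0$ and $q\to q^1$. So
(\ref{eq:flow}) gives
\[
  \langle T_{S_1}\rangle\le\kappa^{-(w+5)}\,{\bf 1}\{\alpha\ne\bot\}\ .
\]
Let $S_2$ consist of $q^{1-f(z)}$ and all words that follow it. This
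computation does not accept, so no permitted move leaves $S_2$. The move
$q\to q^{1-f(z)}$ enters it. Hence
\[
  \langle T_{S_2}\rangle\le-\kappa^{-(w+5)}\,{\bf 1}\{\alpha=1-f(z)\}\ .
\]

Under the true law of the source, the signs are independent of the tape. The
mean of $\sigma^v$ is $\eta$ if $v$ is a start word on a site, and zero for
every other word. Thus $\E T_{S_1}=2^{-w-1}$ and $\E T_{S_2}=0$. Both sums are
functions of $\omega$ in the window, bounded in absolute value by $m^{O(1)}$.
By Step 1, their true means differ negligibly from the means of
$\langle T_{S_i}\rangle$ over windows without breaks. We conclude that
\begin{equation}
  \Prob(\alpha\ne\bot)\ge\theta-\mbox{negligible}\ ,\qquad
  \Prob\big(\alpha=1-f(z)\big)\ \mbox{is negligible}\ ,
  \label{eq:forced}
\end{equation}
where $\theta=2^{-w-1}\kappa^{w+5}\ge m^{-O(1)}$.

Define $\alpha^*$ from $X^*$ as $\alpha$ was defined from $Z$. Let $z^*$ be
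the tape bits that $X^*$ displays in the positions of $z$. Unless a letter of
the window was replaced, $(z^*,\alpha^*)=(z,\alpha)$. So (\ref{eq:forced})
also holds for $(z^*,\alpha^*)$. Each bit of $z^*$ is a decision tree of depth
$K$ in $Y$, and $\alpha^*$ is a tree of depth $O(Kw)\le\sqrt m$.

\smallskip
Step 3: the stored bits can be made uniform. We use the density-restoring
partition of~\cite{gpw}; see also~\cite{cdgs}. Put $\rho=\epsilon^{1/3}$, and
start with $E$ equal to the support of $Y$. Choose a largest set $A$ of
positions for which some value $y_A$ satisfies
\[
  \Prob(Y_A=y_A\,|\,Y\in E)\ \ge\ 2^{-(1-\rho)|A|}\ .
\]
The empty set always qualifies. Remove the part $E\cap\{Y_A=y_A\}$ from $E$,
and repeat until nothing is left. Let $G$ be the index of the part that
contains $Y$.

Since $A$ was largest, given $G$ any assignment to $n$ positions outside $A$
has probability at most $2^{-(1-\rho)n}$. Let $\tilde Y$ agree with $Y$ on $A$
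and be uniform elsewhere. Given $G$, a leaf of a tree of depth $n$ is at most
$2^{\rho n}$ times as likely under $Y$ as under $\tilde Y$. The two output
laws are therefore within total variation distance $\rho n$. The pair
$(z^*,\alpha^*)$ is computed by one tree of depth at most $KL$. Replacing $Y$
by $\tilde Y$ thus changes its law given $(a,G)$ negligibly. Call the new pair
$(\tilde z,\tilde\alpha)$. It still satisfies (\ref{eq:forced}).

We also need $G$ to reveal little about $z$. Let $p_i$ be the probability of
part $i$, let $A_i$ be its set of fixed positions, and put
$p_{\ge i}=\sum_{i'\ge i}p_{i'}$. Then $p_i\ge p_{\ge i}2^{-(1-\rho)|A_i|}$,
and $\sum_ip_i\log(1/p_{\ge i})\le\int_0^1\log(1/x)\,dx<2$. Hence
\[
  H(G)\le(1-\rho)\,\E|A_G|+2\ ,\qquad H(Y)\le H(G)+N-\E|A_G|\ .
\]
With (\ref{eq:budget}), these give
$H(G)\le(N-H(Y)+4)/\rho\le2\epsilon^{1/3}M$.

The strings $z$ in disjoint windows are independent and uniform, so their
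mutual informations with $G$ sum to at most $H(G)$. The mean of $I(z;G)$ over
$a$ is therefore at most $4L\epsilon^{1/3}$. By Pinsker's inequality, the law
of $z$ given $(a,G)$ is on average at negligible distance from uniform. The
same follows for $z^*$ and for $\tilde z$.

For each value of $(a,G)$, the pair $(\tilde z,\tilde\alpha)$ is computed from
independent uniform bits as in Lemma~\ref{le:sample}. Average the conclusion
of that lemma over $(a,G)$ and use (\ref{eq:forced}). The result is
\[
  m^{-O(1)}\ \le\ \theta\ \le\ m^{O(1)}\epsilon^{1/6}+2^{1-m^{1/5}}\ .
\]
Since $K^{10}\le m<2K^{10}$ and $\epsilon=K^{-C}$, this is false when $C$ is a
large enough constant and $K$ is large. This proves
Theorem~\ref{th:main}.\done

\emph{Conclusions.} For memoryless sources on finite alphabets, gates with
$O(\log(1/\epsilon))$ inputs come within $\epsilon$ of Shannon's bound. For a
shift register and a suitable fixed distortion measure, a power of
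$1/\epsilon$ is necessary and sufficient at the zero-distortion point. The
exponential convergence found in~\cite{cmz} therefore has no extension to all
Markov sources and distortion measures, whatever gates are used. The
obstruction lies in the optimal reconstruction, which has correlations at
every scale although the source has none beyond neighbouring letters.

We have not tried to make the alphabets or the exponent $C$ small. The proof
uses the fact that the tape bits are reproduced almost exactly. It does not
settle whether a similar lower bound can hold at a fixed positive distortion,
or for the Hamming distortion.

\begin{thebibliography}{99}

\bibitem{cmz} S. Ciliberti, M. M\'ezard and R. Zecchina, \emph{Lossy data
compression with random gates}, Phys. Rev. Lett. {\bf 95}, 038701 (2005).

\bibitem{berger} T. Berger, \emph{Rate Distortion Theory} (Prentice-Hall,
1971); T. M. Cover and J. A. Thomas, \emph{Elements of Information Theory}
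(Wiley, 1991).

\bibitem{mw} E. Martinian and M. J. Wainwright, \emph{Analysis of LDGM and
compound codes for lossy compression and binning}, arXiv:cs/0602046.

\bibitem{dwr} A. G. Dimakis, M. J. Wainwright and K. Ramchandran, \emph{Lower
bounds on the rate-distortion function of LDGM codes}, arXiv:0808.2073.

\bibitem{ku} S. Kudekar and R. Urbanke, \emph{Lower bounds on the
rate-distortion function of individual LDGM codes}, arXiv:0804.1697.

\bibitem{makhdoumi} A. Makhdoumi, S.-L. Huang, M. M\'edard and Y. Polyanskiy,
\emph{On locally decodable source coding}, arXiv:1308.5239.

\bibitem{mcw} A. Mazumdar, V. Chandar and G. W. Wornell, \emph{Local recovery
in data compression for general sources}, Proc. IEEE ISIT (2015).

\bibitem{tsw} K. Tatwawadi, S. Saeedi Bidokhti and T. Weissman, \emph{On
universal compression with constant random access}, Proc. IEEE ISIT (2018).

\bibitem{vwy} E. Viola, O. Weinstein and H. Yu, \emph{How to store a random
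walk}, arXiv:1907.10874.

\bibitem{golynski} A. Golynski, \emph{Cell probe lower bounds for succinct
data structures}, Proc. ACM-SIAM SODA (2009).

\bibitem{korner} J. K\"orner, \emph{Coding of an information source having
ambiguous alphabet and the entropy of graphs}, Trans. 6th Prague Conference on
Information Theory (1973).

\bibitem{gi} D. Gottesman and S. Irani, \emph{The quantum and classical
complexity of translationally invariant tiling and Hamiltonian problems},
Proc. IEEE FOCS (2009).

\bibitem{violadist} E. Viola, \emph{The complexity of distributions}, SIAM J.
Comput. {\bf 41}, 191 (2012).

\bibitem{violaext} E. Viola, \emph{Extractors for circuit sources}, SIAM J.
Comput. {\bf 43}, 655 (2014).

\bibitem{shearer} J. B. Shearer, \emph{On a problem of Spencer}, Combinatorica
{\bf 5}, 241 (1985).

\bibitem{ss} A. D. Scott and A. D. Sokal, \emph{The repulsive lattice gas, the
independent-set polynomial, and the Lov\'asz local lemma}, J. Stat. Phys.
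{\bf 118}, 1151 (2005).

\bibitem{gpw} M. G\"o\"os, T. Pitassi and T. Watson,
\emph{Query-to-communication lifting for BPP}, Proc. IEEE FOCS (2017).

\bibitem{cdgs} S. Coretti, Y. Dodis, S. Guo and J. Steinberger, \emph{Random
oracles and non-uniformity}, Proc. EUROCRYPT (2018).

\end{thebibliography}

\end{document}
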